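\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{crl}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\viol}{viol}

\title{A Simple Strongly Polynomial Approximation Scheme for\\
the Generalized Survivable Network Design LP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{$f$-connectivity} problem asks for the cheapest way to install
capacities on the edges of a graph so that every cut $\delta(S)$ receives at
least $f(S)$ units. Feldmann, K\"onemann, Pashkovich and Sanit\`a showed that,
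for \emph{proper} functions $f$, its residual LP relaxations have a
\emph{strongly polynomial time} FPTAS. Their proof combines multiplicative
weights with an approximation scheme for a minimum-ratio cut problem.

We give a shorter proof that uses neither. One cut computation per edge
determines the optimum up to a factor of $|E|$. A single perceptron loop,
analysed by expanding one square, then reduces this factor to $1+\epsilon$.
The only result used without proof is the classical construction of Gomory--Hu
trees.
\end{abstract}

\section{Introduction}

Many \emph{network design} problems can be described by an undirected graph
$G=(V,E)$, costs $c\in\Q_+^E$ per unit of capacity, and a
\emph{cut-requirement function} $f:2^V\to\N$. Write $\delta(S)$ for the set of
edges with exactly one end in $S$, and $x(A):=\sum_{e\in A}x(e)$. The
\emph{$f$-connectivity} problem is
\begin{equation}\tag{IP}\label{eq:ip}
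 \min\{c\cdot x \;:\; x(\delta(S))\ge f(S)\ \ \forall S\subseteq V,\quad
 x\in\N^E\}.
\end{equation}
Throughout, $f$ is given by an evaluation oracle and is \emph{proper}. This
means that $f(V)=0$, that $f(S)=f(V\setminus S)$ for every $S$, and that
$f(A\cup B)\le\max\{f(A),f(B)\}$ whenever $A$ and $B$ are disjoint. The main
example is the \emph{generalized survivable network design} problem, where
$f(S)$ is the largest connectivity demand of a pair separated by $S$.

Jain~\cite{Jain} found a $2$-approximation for \eqref{eq:ip} by
\emph{iterative rounding}. Once the edges of a set $I\subseteq E$ have been
given their final capacities $z$, his algorithm has to solve the residual
program
\begin{equation}\tag{$\mathrm{LP}_1$}\label{eq:lp}
\begin{aligned}
 \min\quad & c\cdot x\\
 \text{s.t.}\quad & x(\delta(S))\ge b(S):=f(S)-z(\delta(S))
     &&\forall S\subseteq V,\\
 & x(e)=0 &&\forall e\in I,\\
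 & x\ge\zero .
\end{aligned}
\end{equation}
We allow any $I\subseteq E$ and any $z\in\Q_+^E$. The edges in
$F:=E\setminus I$ are called \emph{free}. We put $m:=|F|$ and
$\delta_F(S):=\delta(S)\cap F$, regard solutions as vectors indexed by $F$, and
denote the optimum value of \eqref{eq:lp} by $\opt$.

The purpose of this paper is to give a simple proof of the main result of
Feldmann, K\"onemann, Pashkovich and Sanit\`a.

\begin{theorem}[\cite{FKPS}]\label{thm:main}
For every $\epsilon>0$, a feasible solution of \eqref{eq:lp} of cost at most
$(1+\epsilon)\opt$ can be found, or infeasibility detected, in strongly
polynomial time.\footnote{The number of additions, subtractions,
multiplications, divisions, comparisons and evaluations of $f$ is polynomial in
$|V|$, $|E|$ and $1/\epsilon$. Every number computed has length polynomial in
the length of the input, in which we include $\epsilon$ and
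$f_{\max}:=\max_S f(S)$.} The bound on the number of operations does not depend
on the values of $c$, $f$ or $z$.
\end{theorem}

The proof in~\cite{FKPS} has three nested layers above the Gomory--Hu tree
oracle of Gabow, Goemans and Williamson~\cite{GGW}. The outer layer is the
multiplicative weights method of Garg and K\"onemann~\cite{GK}, with its
primal-dual analysis. Each of its iterations needs a \emph{shortest row}, that
is, a cut minimizing $x(\delta(S))/b(S)$ subject to $b(S)>0$. The middle layer
approximates this ratio by a search over its possible values. The inner layer
brackets that search by contracting edges. It uses the bound $b(S)\le|E|/2$,
which holds for the programs that arise after a rounding step.

Our proof keeps the Gomory--Hu tree oracle and replaces the three layers by one
loop. The idea is to measure each variable by the money $c(e)x(e)$ spent on it.
In these coordinates an optimal solution lies within distance $\opt$ of the
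origin. Spending a further $\eta$ on every edge moves it to a point at distance
at least $\eta$ from every infeasible point, and costs only $m\eta$. For
$\eta\approx\epsilon\,\opt/m$, the ratio of the two distances involves neither
$c$ nor $f$, and this ratio governs the running time of the \emph{perceptron}
method. To choose $\eta$ we need a rough value of $\opt$, which we read off
from $m$ most violated cuts. No ratio problem, dual solution, contraction
procedure or bound on $b$ is needed.

As in~\cite{FKPS}, the theorem has the following consequence.

\begin{crl}[\cite{FKPS}]\label{crl:main}
If rounding up counts as an arithmetic operation, then \eqref{eq:ip} has a
strongly polynomial time $(2+\epsilon)$-approximation algorithm for every
$\epsilon>0$.
\end{crl}

\paragraph*{Further related work}

The tools we use are classical, and our contribution is the observation that
they suffice. Stepping along the normal of a violated inequality goes back to
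Agmon~\cite{Agmon}, Motzkin \& Schoenberg~\cite{MS} and
Rosenblatt~\cite{Rosenblatt}. The proof of Lemma~\ref{lem:perceptron} is the
usual margin argument for the perceptron (see Novikoff~\cite{Novikoff}).
Stepping along the objective whenever the iterate is feasible is
Polyak's switching rule~\cite{Polyak}. The weights $\gamma/c(e)$ in our steps
also occur, in multiplicative form, in~\cite{GK}. Lemma~\ref{lem:oracle} is due
to~\cite{GGW}, and its proof is essentially the one reproduced in~\cite{FKPS}.
Estimating a covering LP through the cheapest variable of each row is a
standard initialization for explicit programs (see, e.g., Young~\cite{Young}).
Lemma~\ref{lem:estimate} carries it out for the exponentially many rows of
\eqref{eq:lp}.

Several general methods work with oracles. Fleischer~\cite{Fleischer}, Garg \&
Khandekar~\cite{GKh} and Holzhauser \& Krumke~\cite{HK} give approximation
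schemes for implicit covering and packing programs. The last of these needs
only a separation oracle and an initial bound, as ours does, but it rests on
the analysis of~\cite{GK}. Dadush, Hojny, Huiberts \& Weltge~\cite{DHHW} give a
Frank--Wolfe method for convex bodies with a separation oracle, whose running
time also depends on the ratio of an outer to an inner radius. Dadush, V\'egh
\& Zambelli~\cite{DVZ} solve linear programs exactly in the oracle model. Their
bound is independent of the costs but depends on the right-hand sides.

\paragraph*{Organization}

Section~\ref{sec:rounding} recalls iterative rounding and is needed only for
Corollary~\ref{crl:main}. Section~\ref{sec:perceptron} presents the perceptron
loop. Section~\ref{sec:cuts} supplies its two inputs, violated cuts and an
estimate of $\opt$. The proofs are completed in Section~\ref{sec:wrap-up}.

\section{Iterative rounding}\label{sec:rounding}

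We follow Jain~\cite{Jain} and~\cite{FKPS}. Jain's theorem states that, for
proper $f$ and integral $z$, every nonzero extreme point of \eqref{eq:lp} has a
coordinate of value at least $1/2$. (He includes the constraints $x\le\one$. An
extreme point with all coordinates below $1/2$ remains extreme when these are
added.)

For $e\in F$, let $(\mathrm{LP}_e)$ be \eqref{eq:lp} with the extra constraint
$x(e)\ge1/2$. Up to a shift of this variable and the non-negative constant
$c(e)/2$ in the objective, $(\mathrm{LP}_e)$ is \eqref{eq:lp} with $z(e)$
increased by $1/2$. So Theorem~\ref{thm:main} applies to it.

Fix $\zeta>0$, start with $I=\emptyset$ and $z=\zero$, and repeat the following
round as long as $\zero$ is infeasible for \eqref{eq:lp}. Compute a
$(1+\zeta)$-approximate solution of $(\mathrm{LP}_e)$ for every $e\in F$. Let
$x$ be the cheapest of these solutions and let $e$ be its edge. Set
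$z(e):=\lceil x(e)\rceil$ and add $e$ to $I$.

\begin{claim}\label{cl:rounding}
If \eqref{eq:ip} is feasible, then after at most $|E|$ rounds $z$ is a
$2(1+\zeta)^{|E|}$-approximate solution of it.
\end{claim}

\begin{proof}
We show by induction on $m$ that, from any state in which \eqref{eq:lp} is
feasible, the procedure stops within $m$ rounds and pays at most
$2(1+\zeta)^m\opt$ more. This is clear if $\zero$ is feasible, and in
particular if $m=0$. Otherwise, Jain's theorem applied to an optimal extreme
point gives $c\cdot x\le(1+\zeta)\opt$. The round pays at most $2c(e)x(e)$, and
the restriction of $x$ to $F\setminus\{e\}$ is feasible for the next program.
The total payment is therefore at most
\[
 2c(e)x(e)+2(1+\zeta)^{m-1}\bigl(c\cdot x-c(e)x(e)\bigr)
 \le 2(1+\zeta)^m\opt. \qedhere
\]
\end{proof}

\section{Perceptron method}\label{sec:perceptron}

Call \eqref{eq:lp} \emph{nontrivial} if it is feasible, $\zero$ is not a
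feasible solution, and every free edge has positive cost. In that case $m\ge1$,
$\opt>0$, and $\delta_F(S)\ne\emptyset$ whenever $b(S)>0$.

In Algorithm~\ref{alg:perceptron}, $y(e)$ is the money spent on $e$, counted in
units of $\eta$. If the current solution is feasible, we take one unit from
every edge. If it is not, we add money to the edges of a violated cut, in
inverse proportion to their costs.

\begin{algorithm}[ht]
\caption{The perceptron method for \eqref{eq:lp}, given $U\ge\opt$ and an
integer $k\ge1$.}
\label{alg:perceptron}
\begin{algorithmic}[1]
\State $\eta\gets U/(2mk)$, \ $y\gets\zero\in\Q^F$
\For{$(3mk)^2$ iterations}
  \State $x(e)\gets\eta\,y(e)/c(e)$ for all $e\in F$
  \If{$x$ is feasible}
    \State record $x$, and let $d\gets-\one$
  \Else
    \State find $S$ with $x(\delta(S))<b(S)$, and let
           $\gamma\gets\min\{c(e):e\in\delta_F(S)\}$
    \State $d(e)\gets\gamma/c(e)$ for $e\in\delta_F(S)$, and $d(e)\gets0$ for
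           all other $e\in F$
  \EndIf
  \State $y\gets\max\{y+d,\zero\}$, coordinatewise
\EndFor
\State \Return the cheapest recorded vector
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:perceptron}
If \eqref{eq:lp} is nontrivial and $U\ge\opt$, then
Algorithm~\ref{alg:perceptron} returns a feasible solution of cost at most
$\opt+U/k$.
\end{lemma}

\begin{proof}
Let $x^*$ be an optimal solution, and define the target $p$ by
$p(e):=c(e)x^*(e)/\eta+1$ for $e\in F$. Then
$\|p\|_2\le\|p\|_1=\opt/\eta+m\le3mk$.

Suppose that no vector of cost at most $\opt+U/k=\opt+2m\eta$ is ever recorded.
In an iteration where $x$ is feasible, we then have
\[
 d\cdot(p-y)=\frac{c\cdot x-\opt}{\eta}-m>m=\|d\|_1 .
\]
In any other iteration $x^*(\delta(S))\ge b(S)>x(\delta(S))$, and so
\[
 d\cdot(p-y)=\frac{\gamma}{\eta}\bigl(x^*(\delta(S))-x(\delta(S))\bigr)
 +\|d\|_1>\|d\|_1 .
\]
In both cases $\|d\|_\infty=1$, which gives $\|d\|_2^2\le\|d\|_1$ and
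$\|d\|_1\ge1$. Hence
\[
 \|p-(y+d)\|_2^2=\|p-y\|_2^2-2\,d\cdot(p-y)+\|d\|_2^2<\|p-y\|_2^2-1 .
\]
As $p\ge\zero$, replacing the negative coordinates of $y+d$ by zero does not
increase the distance to $p$. Thus $\|p-y\|_2^2$ is at most $(3mk)^2$ initially
and falls by more than $1$ in each of the $(3mk)^2$ iterations. This is
impossible.
\end{proof}

\section{The most violated cut problem}\label{sec:cuts}

For $x\in\Q_+^F$ define
\[
 \viol(x):=\max_{S\subseteq V}\bigl(b(S)-x(\delta(S))\bigr),
 \qquad\text{and let}\qquad M:=\viol(\zero)=\max_{S\subseteq V}b(S).
\]
Since $b(\emptyset)=0$, we have $\viol(x)\ge0$, with equality exactly when $x$
is feasible.

We use the following theorem of Gomory and Hu~\cite{GH}. For any capacities
$w\in\Q_+^E$ there is a tree $T$ on $V$ such that, for each edge $t=uv$ of $T$,
the two components of $T-t$ form a minimum $u$--$v$ cut of $G$ with respect to
$w$. We write $S_t$ for the vertex set of one of these components. The tree is
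found by $|V|-1$ maximum flow computations, and hence in strongly polynomial
time~\cite{EK}.

\begin{lemma}[\cite{GGW}]\label{lem:oracle}
Let $T$ be a Gomory--Hu tree for $w:=x+z$. The maximum defining $\viol(x)$ is
attained by $\emptyset$ or by one of the sets $S_t$. So one tree and $|V|-1$
evaluations of $f$ yield $\viol(x)$ and a set attaining it.
\end{lemma}

\begin{proof}
We are maximizing $f(S)-w(\delta(S))$. A set with $f(S)=0$ is no better than
$\emptyset$, so fix $S$ with $f(S)>0$. Call $A\subseteq V$ \emph{small} if
$f(A)<f(S)$. Because $f$ is proper, complements and disjoint unions of small
sets are small.

Let $D$ be the set of edges of $T$ with exactly one end in $S$, and suppose
that $S_t$ is small for every $t\in D$. The complement of a component $C$ of
$T-D$ is a disjoint union of sets $S_t$ or $V\setminus S_t$, one for each
$t\in D$ incident with $C$. So every such component is small. But $S$ is a
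union of these components and is not small, a contradiction.

Hence $f(S_t)\ge f(S)$ for some $t=uv\in D$. As $S$ separates $u$ from $v$, we
also have $w(\delta(S_t))\le w(\delta(S))$. So $S_t$ is at least as good as
$S$.
\end{proof}

The same oracle provides the value $U$. We give each free edge the largest
requirement of a cut that has no cheaper free edge.

\begin{lemma}\label{lem:estimate}
If \eqref{eq:lp} is nontrivial, then $m$ evaluations of $\viol$ yield a number
$U$ with $\opt\le U\le m\cdot\opt$.
\end{lemma}

\begin{proof}
Let $U:=\sum_{e\in F}c(e)r(e)$, where
\[
 r(e):=\max\{b(S)\;:\;S\subseteq V,\ c(e')\ge c(e)\text{ for all }
 e'\in\delta_F(S)\}.
\]
The choice $S=\emptyset$ shows that $r(e)\ge0$. To compute $r(e)$, evaluate
$\viol$ at the vector that equals $M$ on the free edges cheaper than $e$ and
$0$ elsewhere. This vector satisfies every cut that contains such an edge, and
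contributes nothing to the other cuts.

If $b(S)>0$, then a cheapest edge $e$ of $\delta_F(S)$ has $r(e)\ge b(S)$. So
$r$ is feasible, and $U\ge\opt$. If $S$ attains $r(e)$ and $x^*$ is an optimal
solution, then
\[
 c(e)\,r(e)=c(e)\,b(S)\le c(e)\,x^*(\delta_F(S))\le c\cdot x^*=\opt .
\]
Summing over $e\in F$ gives $U\le m\cdot\opt$.
\end{proof}

\section{Concluding remarks}\label{sec:wrap-up}

It remains to dispose of the trivial cases and to count.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\epsilon\le1$. Buy $M$ units of every free edge $e$ of cost
zero: add $M$ to $z(e)$, move $e$ to $I$, and set $x(e):=M$ in the final
output. This satisfies all cuts containing $e$ at no cost, so it affects
neither feasibility nor $\opt$. Now consider the resulting program. If $\zero$
is feasible, it is optimal. If $M\one$ is infeasible, then some cut with
$b(S)>0$ has no free edge, and the program is infeasible. Otherwise it is
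nontrivial.

Take $U$ from Lemma~\ref{lem:estimate}, find $k:=\lceil m/\epsilon\rceil$ by
counting, and run Algorithm~\ref{alg:perceptron}. By
Lemma~\ref{lem:perceptron}, the output is feasible and costs at most
$\opt+U/k\le(1+\epsilon)\opt$. By Lemma~\ref{lem:oracle}, the whole computation
needs $O(|E|^4/\epsilon^2)$ Gomory--Hu trees, with a number of further
operations per tree that is polynomial in $|V|$ and $|E|$.

Finally we bound the lengths of the numbers. Each $r(e)$, like $M$, is a value
of $b$, so $U$ and $\eta$ have polynomial length. An iteration changes
$c(e)y(e)$ only by adding an edge cost, subtracting an edge cost, or resetting
it to zero. Hence $c(e)y(e)$ is always an integer combination of the costs,
with coefficients of absolute value at most $(3mk)^2$. So $y$, $x$ and the
capacities $x+z$ passed to the Gomory--Hu algorithm have polynomial length.
\end{proof}

Restarting the loop lowers the count, although the theorem does not need this.

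\begin{rem}
For a nontrivial program, $O(m^2(\log m+\epsilon^{-2}))$ Gomory--Hu trees
suffice when $\epsilon\le1$.
\end{rem}

\begin{proof}
A run with $k=2$ returns a solution of cost $U'\ge\opt$ with
$U'-2\opt\le(U-2\opt)/2$. Replace $U$ by $U'$ and repeat. After
$\lceil\log_2m\rceil$ runs we have $U\le3\opt$, and one more run with
$k=\lceil3/\epsilon\rceil$ finishes. Each run multiplies $U$ by
$\|y\|_1/(2mk)$ for some iterate $y$. Our bound on the length of $y$ does not
involve $U$, so all lengths stay polynomial.
\end{proof}

For the accuracy $\Theta(\epsilon/|E|)$ used in iterative rounding, this is
$O(|E|^4/\epsilon^2)$ trees per program, while \cite{FKPS} reports
$O(|E|^3\log^2|E|/\epsilon^3)$. We do not claim a faster algorithm.

\begin{proof}[Proof of Corollary~\ref{crl:main}]
Assume that $\epsilon\le1$, and apply Claim~\ref{cl:rounding} with
$\zeta:=\epsilon/(4|E|)$. The approximation factor is at most
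$2\exp(\epsilon/4)\le2+\epsilon$. The procedure uses Theorem~\ref{thm:main} at
most $|E|^2$ times, rounds up at most $|E|$ times, and tests its stopping
condition by Lemma~\ref{lem:oracle}. We truncate the coordinates of each
computed solution at $f_{\max}$, which is the initial value of $M$. This
preserves feasibility and does not increase the cost. It also keeps the entries
of $z$ at most $f_{\max}$, so all the programs have polynomial length.
\end{proof}

We end with a question. Our argument needs an error proportional to $\opt$ in
order to make room for the target $p$. Can \eqref{eq:lp} be solved
\emph{exactly} in strongly polynomial time for every proper function $f$? This
would remove the $\epsilon$ from Corollary~\ref{crl:main}.

\begin{thebibliography}{99}

\bibitem{Agmon}
S.~Agmon.
\newblock The relaxation method for linear inequalities.
\newblock {\em Canadian Journal of Mathematics}, 6:382--392, 1954.

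\bibitem{DHHW}
D.~Dadush, C.~Hojny, S.~Huiberts, and S.~Weltge.
\newblock A simple method for convex optimization in the oracle model.
\newblock arXiv:2011.08557.

\bibitem{DVZ}
D.~Dadush, L.~A. V\'egh, and G.~Zambelli.
\newblock On finding exact solutions of linear programs in the oracle model.
\newblock In {\em SODA}, 2022. Full version: arXiv:2606.11820.

\bibitem{EK}
J.~Edmonds and R.~M. Karp.
\newblock Theoretical improvements in algorithmic efficiency for network flow
problems.
\newblock {\em Journal of the ACM}, 19(2):248--264, 1972.

\bibitem{FKPS}
A.~E. Feldmann, J.~K\"onemann, K.~Pashkovich, and L.~Sanit\`a.
\newblock Fast approximation algorithms for the generalized survivable network
design problem.
\newblock In {\em ISAAC}, LIPIcs 64, pages 33:1--33:12, 2016. arXiv:1604.07049.

\bibitem{Fleischer}
L.~Fleischer.
\newblock A fast approximation scheme for fractional covering problems with
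variable upper bounds.
\newblock In {\em SODA}, pages 1001--1010, 2004.

\bibitem{GGW}
H.~N. Gabow, M.~X. Goemans, and D.~P. Williamson.
\newblock An efficient approximation algorithm for the survivable network
design problem.
\newblock {\em Mathematical Programming}, 82:13--40, 1998.

\bibitem{GKh}
N.~Garg and R.~Khandekar.
\newblock Fractional covering with upper bounds on the variables: Solving LPs
with negative entries.
\newblock In {\em ESA}, pages 371--382, 2004.

\bibitem{GK}
N.~Garg and J.~K\"onemann.
\newblock Faster and simpler algorithms for multicommodity flow and other
fractional packing problems.
\newblock {\em SIAM Journal on Computing}, 37(2):630--652, 2007.

\bibitem{GH}
R.~E. Gomory and T.~C. Hu.
\newblock Multi-terminal network flows.
\newblock {\em J. Soc. Indust. Appl. Math.}, 9:551--570, 1961.

\bibitem{HK}
M.~Holzhauser and S.~O. Krumke.
\newblock A generalized approximation framework for fractional network flow and
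packing problems.
\newblock arXiv:1612.05474.

\bibitem{Jain}
K.~Jain.
\newblock A factor 2 approximation algorithm for the generalized Steiner
network problem.
\newblock {\em Combinatorica}, 21(1):39--60, 2001.

\bibitem{MS}
T.~S. Motzkin and I.~J. Schoenberg.
\newblock The relaxation method for linear inequalities.
\newblock {\em Canadian Journal of Mathematics}, 6:393--404, 1954.

\bibitem{Novikoff}
A.~B.~J. Novikoff.
\newblock On convergence proofs on perceptrons.
\newblock In {\em Symposium on the Mathematical Theory of Automata},
volume~12, pages 615--622, 1962.

\bibitem{Polyak}
B.~T. Polyak.
\newblock A general method of solving extremum problems.
\newblock {\em Soviet Mathematics Doklady}, 8:593--597, 1967.

\bibitem{Rosenblatt}
F.~Rosenblatt.
\newblock The perceptron: A probabilistic model for information storage and
organization in the brain.
\newblock {\em Psychological Review}, 65(6):386--408, 1958.

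\bibitem{Young}
N.~E. Young.
\newblock Sequential and parallel algorithms for mixed packing and covering.
\newblock In {\em FOCS}, pages 538--546, 2001.

\end{thebibliography}
\end{document}
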